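# Adaptive Adversaries Go Unnoticed in Kernelized Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the regret bounds of Neu, Olkhovskaya and Vakili for adversarial kernelized contextual bandits can be improved when the losses are simpler than the worst case. We construct adaptive adversaries with smooth losses whose feedback, averaged over a hidden parameter, has exactly the law of a context-free stochastic bandit, although some fixed policy beats every action. This has two consequences for Matérn kernels with eigendecay exponent $c$, both tight up to logarithms in the number of actions $K$. First, for fixed $K$, regret $T^\alpha$ on context-free instances, with $\alpha\ge1/2$, forces worst-case regret $T^{1-\alpha c/(c+2)}$. In particular, no algorithm is optimal for two different exponents. Second, if the context-dependent parts of the losses have total norm at most one, then for all large $T$ the minimax regret is larger by a factor $K^{1/(2c+2)}$ against adaptive adversaries than against oblivious ones.

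## 1 Introduction

In a contextual bandit problem, a learner repeatedly sees a context, picks one of $K$ actions, and learns the loss of that action alone. Generalizing across infinitely many contexts requires some regularity, and membership in a reproducing kernel Hilbert space (RKHS) is a flexible way to express it. Valko et al. (2013) studied this model with fixed loss functions. Neu and Olkhovskaya (2020) let an adversary change linear losses while the contexts remain i.i.d., and Neu, Olkhovskaya and Vakili (2024) extended that setting to kernels. Their algorithm has regret $\widetilde O(KT^{(c+1)/(2c)})$ when the eigenvalues of the kernel decay as $j^{-c}$, and $\widetilde O(K\sqrt T)$ when they decay exponentially. The adversary may react to the past.

These guarantees are tuned to the worst case in two ways. The algorithm must be told the kernel and its decay rate. It also solves a nonparametric problem for every action, even if the context matters for only one of them. One would hope to remove both costs by testing, since detecting that a function is nonzero takes far fewer samples than estimating it. Foster et al. (2019) used this principle for model selection in stochastic contextual bandits.

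Our main contribution is an example in which an adaptive adversary defeats every such test, together with algorithms showing that the resulting lower bounds are nearly exact.

- **Unknown eigendecay (Theorem 1).** We determine the trade-off between regret on context-free instances and worst-case regret, jointly in $K$ and $T$. For fixed $K$, the rate $T^{(c+1)/(2c)}$ of Neu et al. (2024) is compatible with $\widetilde O(\sqrt T)$ regret on context-free instances if and only if $c\le2$.
- **Few context-dependent actions (Theorem 2).** Suppose the context-dependent parts of the losses have total norm at most $S\le K$. For large $T$, the minimax regret is $\sqrt{KT}\,(WT/K)^{1/(2c+2)}$ up to a factor $\ln K$. Here $W=S$ for adaptive adversaries, while $W=S^2/K$ for oblivious or stochastic ones.

The closest earlier work is that of Marinov and Zimmert (2021), who found the Pareto frontier of model selection for finite policy classes. Their tight lower bounds use either adaptively chosen contexts or a restriction to proper algorithms. Ours hold for all algorithms, with uniform i.i.d. contexts and standard function classes. Gur et al. (2022) ruled out adaptation to smoothness for the fast rates available under a margin condition, which we do not assume. Our frontier has the shape that Hadiji (2019) found for a continuum of actions (see also Liu and Singh, 2023), but it appears here with only two actions.

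Oblivious and adaptive adversaries are known to differ when one seeks static and switching regret bounds simultaneously (Marinov and Zimmert, 2021; Qian and Wei, 2026; Zhang, 2026). They also differ for mistake bounds under constraints that link the rounds (Filmus et al., 2024). Theorem 2 concerns ordinary regret, with each loss chosen freely from one known convex set.

Our adversary borrows the idea of posterior matching from communication with feedback (Horstein, 1963; Shayevitz and Feder, 2011). It sends a signal that is correlated with a hidden message, yet uniform given everything received so far. We place this signal in the phase of a random cosine, which lets us interpolate smoothly between contexts without changing the law of any observation. Our algorithms use the per-context decomposition of Neu and Olkhovskaya (2020) and optimistic bonuses as in Auer et al. (2002) and Neu et al. (2024). Like Iwazaki (2026) and Zhang et al. (2026), we combine ridge estimates with exponential weights. We add two ingredients: the estimates are stratified by the probability of the action, and their bias is measured on held-out rounds.

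Section 2 fixes the model. Section 3 describes the adversary and the algorithm and states the results. Section 4 proves them, and Section 5 discusses their scope.

**Notation.** The constant $C$ may change from line to line and depends only on the parameters of the kernels. Integrals over contexts are taken against the context distribution $\mathcal D$, and $\|\cdot\|_2$ is the norm of $L_2(\mathcal D)$. The expectation $\mathbb E_t$ conditions on the past and on the loss function of round $t$.

## 2 Preliminaries

### 2.1 Adversarial contextual bandits

Let $K\ge2$. In each round $t=1,\dots,T$:

1. the adversary picks $\ell_t:\mathcal X\times[K]\to[-1,1]$;
2. a context $X_t\sim\mathcal D$ is drawn independently and shown to the learner;
3. the learner picks $A_t\in[K]$ and observes $Y_t=\ell_t(X_t,A_t)$.

The learner knows $\mathcal D$ and $T$. As in Neu et al. (2024), the regret is
$$R_T=\sup_{a^*:\mathcal X\to[K]}\mathbb E\sum_{t=1}^T\big(\ell_t(X_t,A_t)-\ell_t(X_t,a^*(X_t))\big).$$
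An *adaptive* adversary may use the past interaction and private randomness. An *oblivious* one fixes all losses in advance, and a *stochastic* one draws them i.i.d.

### 2.2 RKHS loss functions

Let $\kappa(x,x')=\langle\varphi(x),\varphi(x')\rangle$ be a kernel with $\kappa(x,x)\le1$. For $S\in[K]$, let $\mathcal L(\kappa,S)$ be the convex set of losses with values in $[-1,1]$ of the form
$$\ell(x,a)=\theta_a+\langle f_a,\varphi(x)\rangle,\qquad|\theta_a|\le1,\quad\|f_a\|\le1,\quad\sum_a\|f_a\|\le S .$$
The class $\mathcal L(\kappa,K)$ contains that of Neu et al. (2024). If the RKHS contains the constants, the reverse inclusion holds after an affine rescaling of the losses, so the two problems agree up to constants.

For a given algorithm, $R^{\rm ad}(\kappa,S)$ and $R^{\rm ob}(\kappa,S)$ denote its largest regret against adaptive and oblivious adversaries playing in $\mathcal L(\kappa,S)$. We write $R^0$ for its largest regret on stochastic losses that do not depend on the context.

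**Assumption 1.** For some $g>0$ and $c\ge1$, the operator $\Sigma=\int\varphi\otimes\varphi$ satisfies $\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}\le g\lambda^{-1/c}$ for all $\lambda\in(0,1]$.

For $c>1$, this holds when the eigenvalues of $\Sigma$ are $O(j^{-c})$. For $c=1$ it always holds, since $\operatorname{tr}\Sigma\le1$.

In the *Matérn problem*, $\mathcal D$ is uniform on $[0,1]^d$, the kernel is Matérn with smoothness $\nu>0$, and $c=1+2\nu/d$. We use two standard facts. The eigenvalues are $O(j^{-c})$ (Birman and Solomyak, 1967). Moreover, any $f$ in the Sobolev space $H^{cd/2}(\mathbb R^d)$ restricts to an element of the RKHS of norm at most $C\|f\|_{H^{cd/2}}$ (Wendland, 2005, Chapter 10). In particular, the RKHS contains the constants.

## 3 Construction, algorithm and main results

**The losses.** Split $[0,1]^d$ into $m=k^d$ equal cubes $Q_i$. Fix a smooth function $\chi$ with compact support in $(0,1)^d$ that equals one on a set of volume at least $1/2$. Let $\chi_i$ be its rescaled copy on $Q_i$, and call $\{\chi_i=1\}$ the *plateau* of $Q_i$. Fix $0\le\gamma\le\Delta\le1/4$, and assign an action $a_i$ to each cube.

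Given signs $\xi_{t,1},\dots,\xi_{t,m}$, draw independently:

- $Z_t$ with density $\rho(z)=2\cos^2(\pi z)$ on $[-1/2,1/2]$;
- $\omega_t$ uniform on $[0,2\pi)$;
- for each $i$, an angle $\omega_{t,i}$ uniform on the half-circle $\{\omega:\xi_{t,i}\cos\omega>0\}$.

Put $\delta_{t,i}=(\omega_{t,i}-\omega_t)\bmod2\pi$. For $x\in Q_i$, define
$$\ell_t(x,a)=Z_t-\gamma\mathbb 1_{\{a=1\}}-\Delta\cos\big(\omega_t+\mathbb 1_{\{a=a_i\}}\,\chi_i(x)\,\delta_{t,i}\big).\tag{1}$$
The *null instance* is the context-free stochastic instance with losses
$$\theta_{t,a}=Z_t-\gamma\mathbb 1_{\{a=1\}}-\Delta\cos\omega_t .$$
Our adaptive adversary holds hidden signs $\sigma_i$. It makes $\xi_{t,i}$ agree with $\sigma_i$ as often as possible, subject to $\xi_{t,i}$ being a fair coin given the learner's observations.

**The algorithm.** Set $\phi(x)=(K,\varphi(x))$ and $w_{t,a}=(\theta_{t,a}/K,f_{t,a})$. Then $\ell_t(x,a)=\langle w_{t,a},\phi(x)\rangle$ and
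$$\|\phi(x)\|^2\le2K^2,\qquad\sum_a\|w_{t,a}\|\le2S,\qquad\sum_a\|w_{t,a}\|^2\le2S.\tag{2}$$
Let $L=\lceil2\log_2K\rceil$. Given a policy $p_t$ and an action $a$, partition $\mathcal X$ into the strata
$$\mathcal X_i=\{2^{-i-1}<p_t(a|\cdot)\le2^{-i}\}\quad(0\le i<L),\qquad\mathcal X_L=\{p_t(a|\cdot)\le2^{-L}\}.$$
Write $G_{t,a}=\mathcal X\setminus\mathcal X_L$ and $\Sigma_i=\int_{\mathcal X_i}2^ip_t(a|\cdot)\,\phi\otimes\phi$. Define
$$k^\lambda_{t,a}(x,x')=\sum_{i=0}^L\mathbb 1_{\{x,x'\in\mathcal X_i\}}2^i\langle\phi(x),(\Sigma_i+\lambda)^{-1}\phi(x')\rangle,\qquad z^\lambda_{t,a}(x)=k^\lambda_{t,a}(x,X_t)\,\ell_t(X_t,a)\mathbb 1_{\{A_t=a\}}.$$

> **Algorithm 1.** *Parameters:* $\eta\in(0,1]$ and $\varepsilon>0$.
>
> In round $t$, receive numbers $q_t,\lambda_{t,1},\dots,\lambda_{t,K}\in(0,1]$ determined by the past.
>
> 1. Set $p_t(a|x)\propto\exp\big(-\eta\sum_{s<t}\widehat\ell_s(x,a)\big)$ and propose $A_t\sim p_t(\cdot|X_t)$.
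> 2. Receive a coin $\zeta_t\sim\mathrm{Bernoulli}(q_t)$, independent of $(X_t,A_t)$ given the past.
> 3. Using $\lambda=\lambda_{t,a}$ and clipping to $[-1/\eta,1/\eta]$, set
> $$b_t(x,a)=\frac{\eta\,k^\lambda_{t,a}(x,x)}{q_t}+\frac{\varepsilon}{Kp_t(a|x)},\qquad\widehat\ell_t(x,a)=\operatorname{clip}\Big(\frac{\zeta_tz^\lambda_{t,a}(x)}{q_t}\Big)-\min\Big\{\frac2\eta,\,b_t(x,a)\Big\}.$$

The observation of round $t$ is used only if $\zeta_t=1$. This will let us share the rounds among several copies of the algorithm, or hold some rounds out.

Our first result is stated in terms of
$$\Phi_{c,S}(B)=T\,S^{1/(c+2)}(K/B)^{c/(c+2)}.$$

**Theorem 1.** *Let $\sqrt{KT}\le B\le T$.*

*(a) In the Matérn problem with $T\ge K^{c+2}$, every algorithm with $R^0\le B$ has $R^{\rm ad}(\kappa,S)\ge\Phi_{c,S}(B)/C$.*

*(b) Let $\kappa_1,\dots,\kappa_M$ satisfy Assumption 1 with exponents $c_1,\dots,c_M$, and let $S_1,\dots,S_M\in[K]$. There is a single algorithm with $R^0\le C(M+\ln K)B$ and*
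$$R^{\rm ad}(\kappa_i,S_i)\le C\big(MB+\Phi_{c_i,S_i}(B)\ln^2K\big)\quad\text{for all }i.$$

Our second result is stated in terms of
$$\mathcal R(W)=\sqrt{KT}\,(WT/K)^{1/(2c+2)}.$$

**Theorem 2.** *Let $T\ge K^{7c+9}$ and $S\in[K]$. Under Assumption 1, there is an algorithm with $R^{\rm ad}(\kappa,S)\le C\,\mathcal R(S)\ln K$, and there is one with $R^{\rm ob}(\kappa,S)\le C\,\mathcal R(S^2/K)\ln K$. In the Matérn problem, every algorithm has*
$$R^{\rm ad}(\kappa,S)\ge\mathcal R(S)/C\qquad\text{and}\qquad R^{\rm ob}(\kappa,S)\ge\mathcal R(S^2/K)/C .$$
*The last bound already holds for stochastic adversaries.*

## 4 Analysis

We first study the adversary and then the algorithm. Three technical lemmas are proved in Appendix A.

### 4.1 What the learner sees

This subsection concerns the Matérn problem. Let $n_a$ be the number of cubes assigned to action $a$.

**Lemma 3.** *The function $\ell_t(\cdot,a)-\theta_{t,a}$ defined by (1) has RKHS norm at most $C_1\Delta\sqrt{n_am^{c-1}}$, for a constant $C_1\ge2$.*

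Let $\bar\rho$ be the density of $Z_t-\Delta\cos\omega_t$, which has mean zero. The next lemma shows that a fair sign leaves no trace at any context, whether or not it lies on the plateau.

**Lemma 4.** *For $x\in Q_i$, the density of $\ell_t(x,a_i)+\gamma\mathbb 1_{\{a_i=1\}}$ given the signs is $\bar\rho\,(1+\xi_{t,i}h_x)$, for a function $h_x$ with*
$$|h_x|\le1,\qquad\int_{\mathbb R}h_x\bar\rho=0,\qquad\int_{\mathbb R}h_x^2\bar\rho\le40\Delta^2 .$$

*Proof.* The density depends on the signs only through $\xi_{t,i}$. Call it $\rho_\pm$. If $\xi_{t,i}$ is fair, then $\omega_t$ and $\omega_{t,i}$ are independent and uniform, and hence so are $\omega_t$ and $\delta_{t,i}$. Therefore $\omega_t+\chi_i(x)\delta_{t,i}$ is uniform modulo $2\pi$, whatever the value of $\chi_i(x)$.

It follows that $\rho_++\rho_-=2\bar\rho$, and $h_x=(\rho_+-\rho_-)/(\rho_++\rho_-)$ has the first two properties. Both $\rho_\pm$ are mixtures of translates of $\rho$ by at most $\Delta$. Joint convexity of the squared Hellinger distance gives
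$$\int_{\mathbb R} h_x^2\bar\rho\le\int_{\mathbb R}(\sqrt{\rho_+}-\sqrt{\rho_-})^2\le(2\Delta)^2\int_{\mathbb R}\big((\sqrt\rho)'\big)^2=4\pi^2\Delta^2.\qquad\square$$

The following lemma is the core of the paper.

**Lemma 5.** *Let $m\ge S$, $\Delta=\sqrt S\,m^{-c/2}/(2C_1)$ and $\gamma=\Delta/(2\pi)$. Let $N$ be the expected number of rounds in which an algorithm does not play action 1 on the null instance. If $N\le Km/(320\Delta^2)$, then $R^{\rm ad}(\kappa,S)\ge\Delta T/26$.*

*Proof.* We define one adversary for each $J\in\{0,\dots,K-2\}$ and $\sigma\in\{\pm1\}^m$. With $s=\min\{S,K-1\}$, set
$$a_i=2+\big((J+(i\bmod s))\bmod(K-1)\big).$$
At most $S$ actions are used, each on at most $4m/S$ cubes. By Lemma 3, the losses (1) belong to $\mathcal L(\kappa,S)$.

The adversary maintains numbers $\bar\sigma_{t,i}\in[-1,1]$, starting from zero. Independently for each $i$, it sets
$$\xi_{t,i}=\sigma_i\ \text{ with probability }\ \frac1{\max\{1,\,1+\sigma_i\bar\sigma_{t,i}\}},\qquad\xi_{t,i}=-\sigma_i\ \text{ otherwise.}$$
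After the round it updates
$$\bar\sigma_{t+1,i}=\bar\sigma_{t,i}+\mathbb 1_{\{X_t\in Q_i,\,A_t=a_i\}}(1-|\bar\sigma_{t,i}|)\,h_{X_t}(Y_t).\tag{3}$$

Now draw $J$ and $\sigma$ uniformly. We claim that, given $J$ and the interaction before round $t$, the $\sigma_i$ are independent with means $\bar\sigma_{t,i}$. This holds for $t=1$. Assume it for $t$, and abbreviate $u=\bar\sigma_{t,i}$.

If $u\ge0$, the pair $(\sigma_i,\xi_{t,i})$ equals $(+,+)$, $(+,-)$ and $(-,-)$ with conditional probabilities $1/2$, $u/2$ and $(1-u)/2$. The case $u<0$ is symmetric. Thus, conditionally,
$$\mathbb E\,\xi_{t,i}=0,\qquad\mathbb E\,\sigma_i\xi_{t,i}=1-|u|.\tag{4}$$
The pair $(X_t,A_t)$ carries no further information about the signs. Suppose $X_t\in Q_i$. If $A_t\ne a_i$, then $Y_t$ carries none either. If $A_t=a_i$, the likelihood of $Y_t$ is $\bar\rho(Y_t)(1+\xi_{t,i}h_{X_t}(Y_t))$, which involves only cube $i$. By (4), Bayes' rule then gives exactly the update (3). This proves the claim.

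In both cases, (4) shows that $Y_t+\gamma\mathbb 1_{\{A_t=1\}}$ has conditional density $\bar\rho$. Hence *the interaction is independent of $J$ and has the same law as on the null instance.* In particular, the learner's expected loss in each round is at least $-\gamma$, the expected loss of action 1.

Each $\bar\sigma_{\cdot,i}$ is a martingale, and each $a_i$ is uniform on $\{2,\dots,K\}$ and independent of the interaction. So for every $t$,
$$\frac1m\sum_i\mathbb E\,\bar\sigma_{t,i}^2\le\frac{40\Delta^2}m\sum_i\sum_{t'\le T}\mathbb P(X_{t'}\in Q_i,\,A_{t'}=a_i)=\frac{40\Delta^2N}{m(K-1)}\le\frac14 .$$
The average of $\mathbb E|\bar\sigma_{t,i}|$ over $i$ is therefore at most $1/2$.

Let $a^*$ play $a_i$ on the plateau of $Q_i$ when $\sigma_i=1$, and action 1 everywhere else. This policy depends only on $(J,\sigma)$. On the plateau, $\ell_t(x,a_i)=Z_t-\Delta\cos\omega_{t,i}$, which has mean $-2\Delta\xi_{t,i}/\pi$ given the signs. By (4),
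$$\mathbb E\big[\mathbb 1_{\{\sigma_i=1\}}\xi_{t,i}\big]=\tfrac12\big(1-\mathbb E|\bar\sigma_{t,i}|\big).$$
Let $v\ge1/2$ be the total volume of the plateaus. In round $t$, the expected advantage of $a^*$ over action 1 is
$$\frac vm\sum_i\Big(\frac\Delta\pi\big(1-\mathbb E|\bar\sigma_{t,i}|\big)-\frac\gamma2\Big)\ge\frac\Delta{8\pi}\ge\frac\Delta{26}.$$
Summing over $t$ bounds the average regret over $(J,\sigma)$ from below, so some pair attains the bound. $\square$

For stochastic adversaries we use the classical cube-by-cube argument (Auer et al., 2002; Rigollet and Zeevi, 2010). It spreads the signal over all the actions, which uses more of the budget $S$.

**Lemma 6.** *Let $m\ge320K^2$ and $\Delta=\sqrt{S^2/K}\,m^{-c/2}/(2C_1)$. If $T\le Km/(320\Delta^2)$, every algorithm has regret at least $\Delta T/26$ against some stochastic adversary in $\mathcal L(\kappa,S)$.*

*Proof.* Take $\gamma=0$, draw the $a_i$ independently and uniformly from $[K]$, and let all $\xi_{t,i}$ be i.i.d. with mean $1/2$. On the plateau of $Q_i$, action $a_i$ has mean loss $-\Delta/\pi$ and all others have mean loss zero.

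Fix $i$ and the assignments of the other cubes. Let $P_a$ be the law of the interaction when $a_i=a$. Let $P_0$ be its law when the signs of cube $i$ are fair, which does not depend on $a_i$. Let $N_a$ count the plays of $a$ in $Q_i$. Since $-\ln(1+y)\le-y+y^2$ for $y\ge-1/2$, Lemma 4 gives
$$\mathrm{KL}(P_0\|P_a)\le10\Delta^2\,\mathbb E_0N_a .$$
We have $\sum_a\mathbb E_0N_a=T/m$. By the inequalities of Pinsker and Jensen, the probability that $A_t=a_i$, given that $X_t$ lies on the plateau of $Q_i$, is at most
$$\frac1K+\sqrt{\frac{5\Delta^2T}{Km}}\le\frac58 .$$
Contexts outside the plateaus contribute nonnegative regret against the optimal policy. The average regret is thus at least $3\Delta T/(16\pi)$.

By Chebyshev's inequality, all $n_a$ are at most $2m/K$ except with probability $K^2/m\le1/320$. When they are, the norms in Lemma 3 are at most $S/K$, so the instance lies in $\mathcal L(\kappa,S)$. The regret never exceeds $2\Delta T$, so discarding the other instances costs at most $\Delta T/160$. $\square$

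### 4.2 The regret of Algorithm 1

For $x\in\mathcal X_i$, let $e^\lambda_{t,a}(x)=\lambda\langle\phi(x),(\Sigma_i+\lambda)^{-1}w_{t,a}\rangle$. This is the bias of the ridge estimate. Thanks to the stratification, it is small on $G_{t,a}$ in the unweighted norm $\|\cdot\|_2$.

**Lemma 7.** *Fix $t$, $a$ and $\lambda\in(0,1]$, drop them from the notation, and write $p=p_t(a|\cdot)$. Then:*

1. $\mathbb E_tz(x)=\ell(x)-e(x)$ *and* $\mathbb E_tz(x)^2\le k(x,x)\le4K^4/\lambda$.
2. $\int p(x)k(x,x)\le CL\lambda^{-1/c}$.
3. $\|e\mathbb 1_G\|_2^2\le L\lambda\|w\|^2$, $\ \int_{\mathcal X_L}pe^2\le\lambda\|w\|^2/K^2$, *and* $\ |\int pe|\le2\lambda\|w\|/K$.
4. $\mathbb E_t\big(\int_Ghz\big)^2\le2K^2\|h\|_2^2$ *for every* $h\in L_2(\mathcal D)$.

We also use the standard bound for exponential weights on $n$ points. If the losses satisfy $\eta y_{t,a}\ge-3$, then $e^{-y}\le1-y+2y^2$ for $y\ge-3$ gives
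$$\sum_t\Big(\sum_ap_{t,a}y_{t,a}-y_{t,a^*}\Big)\le\frac{\ln n}\eta+2\eta\sum_{t,a}p_{t,a}y_{t,a}^2.\tag{5}$$

Write $e_{t,a}=e^{\lambda_{t,a}}_{t,a}$ and $G'_{t,a}=G_{t,a}\cap\{b_t(\cdot,a)\le2/\eta\}$.

**Lemma 8.** *Suppose $\lambda_{t,a}\le K\varepsilon^2/S$ always. Against any adaptive adversary in $\mathcal L(\kappa,S)$, the actions proposed by Algorithm 1 have regret at most*
$$\frac{\ln K}\eta+C\eta L\,\mathbb E\sum_{t,a}\frac{\lambda_{t,a}^{-1/c}}{q_t}+C\varepsilon T+\mathbb E\Big(\sum_a\Big\|\sum_te_{t,a}\mathbb 1_{G'_{t,a}}\Big\|_2^2\Big)^{1/2}.$$

*Proof.* We may assume $\varepsilon\le1$, since the regret is at most $2T$. Fix $t,x,a$. As $|y-\operatorname{clip}(y)|\le\eta y^2$, clipping changes the conditional mean by at most $\eta k(x,x)/q_t$. Hence
$$\eta\,\mathbb E_t\widehat\ell^{\,2}\le6b,\qquad\ell-\mathbb E_t\widehat\ell\le e+2b .$$
If $b>2/\eta$, then $\widehat\ell\le-1/\eta\le\ell$. Otherwise $\mathbb E_t\widehat\ell-\ell\le-e-\varepsilon/(Kp)$, and this is at most both $-e$ and $Kpe^2/\varepsilon$. In all cases,
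$$\mathbb E_t\widehat\ell-\ell\le-e\mathbb 1_{G'}+\frac{Kpe^2}\varepsilon\mathbb 1_{\mathcal X_L}.$$

Since $X_t$ is independent of $(p_t,\ell_t)$, the regret against $a^*$ equals
$$\mathbb E\sum_t\int\Big(\sum_ap_t(a|x)\ell_t(x,a)-\ell_t(x,a^*(x))\Big).$$
We have $|\eta\widehat\ell|\le3$, so (5) applies at each $x$. Together with the three inequalities above, it bounds the regret by
$$\frac{\ln K}\eta+\mathbb E\sum_{t,a}\Big(14\int pb+\int pe+\frac K\varepsilon\int_{\mathcal X_L}pe^2\Big)+\mathbb E\int\max_a\Big|\sum_te_{t,a}\mathbb 1_{G'_{t,a}}\Big|.$$
By Lemma 7 and (2), the three terms in parentheses sum over $a$ to at most $C\eta L\sum_a\lambda_{t,a}^{-1/c}/q_t+14\varepsilon$, $4\varepsilon^2$ and $2\varepsilon$, respectively. For the last term, bound the maximum by the Euclidean norm and apply Jensen's inequality. $\square$

Take a real $m\ge1$, and set $\lambda_{t,a}=m^{-c}$, $\varepsilon^2=LSm^{-c}$ and $\eta=\beta/(KLm)\le1$. By the triangle inequality in $t$, Lemma 7 and (2), the last term of Lemma 8 is at most $\sqrt2\,\varepsilon T$. For a constant $C_2\ge8$, the regret is then at most
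$$\frac{KL^2m}\beta+C_2\beta\,\mathbb E\sum_t\frac1{q_t}+CT\sqrt{LSm^{-c}}.\tag{6}$$

### 4.3 The proof of Theorem 1

Define $m_*$ by $m_*^{1+c/2}=B\sqrt S/K$. Then $m_*\ge1$ and
$$\Phi_{c,S}(B)=T\sqrt S\,m_*^{-c/2}=Km_*T/B.$$

For part (a), the conditions on $B$ and $T$ give $m_*\ge S$. Let $m$ be the least $d$-th power of an integer with $m\ge320m_*$, and choose $\Delta$ and $\gamma$ as in Lemma 5. The regret on the null instance is $\gamma N$, so $N\le2\pi B/\Delta$. Therefore
$$\frac{N\Delta^2}{Km}\le2\pi\Big(\frac{m_*}m\Big)^{1+c/2}\le\frac{2\pi}{320^{3/2}}\le\frac1{320}.$$
Lemma 5 gives $R^{\rm ad}(\kappa,S)\ge\Delta T/26\ge\Phi_{c,S}(B)/C$.

For part (b), we combine base algorithms through a master with a compensating bias, following Agarwal et al. (2017), Foster et al. (2020) and Marinov and Zimmert (2021). Let $\beta=B/T$. Base $i\in[M]$ is Algorithm 1 for $(\kappa_i,S_i)$, tuned as in (6) with its own $m_*$.

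Base 0 ignores the contexts. It runs exponential weights with rate $\beta/K$ on the estimates $\zeta_t(1+Y_t)\mathbb 1_{\{A_t=a\}}/(q_tp_t(a))$. By (5), its regret on context-free losses is at most $K\ln K/\beta+8\beta\,\mathbb E\sum_t1/q_t$, and $K/\beta\le B$.

We may assume $(M+1)\beta\le1/2$ and $C_2\beta\le1$, as otherwise the trivial bound $2T$ suffices. The master draws a base $I_t$ with probabilities
$$q_{t,i}=(1-(M+1)\beta)\tilde q_{t,i}+\beta$$
and plays its proposal. Base $i$ receives $q_t=q_{t,i}$ and $\zeta_t=\mathbb 1_{\{I_t=i\}}$. The weights $\tilde q_t$ are exponential weights with rate $\beta$ for the losses
$$y_{t,i}=\big(Y_t\mathbb 1_{\{I_t=i\}}-C_2\beta\big)/q_{t,i}.$$
We have $|\beta y_{t,i}|\le2$, $\mathbb E_ty_{t,i}^2\le C/q_{t,i}$ and $\tilde q_{t,i}\le2q_{t,i}$. Also, $\mathbb E_ty_{t,i}$ is the expected loss of the proposal of base $i$, minus $C_2\beta/q_{t,i}$. By (5), the master's expected total loss exceeds that of base $i$ by at most
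$$\frac{\ln(M+1)}\beta+CM\beta T-C_2\beta\,\mathbb E\sum_t\frac1{q_{t,i}}.$$
The first two terms are at most $CMB$, because $B^2\ge T$. The last one cancels the corresponding term in (6), or in the bound for base 0. The remaining terms of (6) are at most $CL^2\Phi_{c_i,S_i}(B)$. $\square$

### 4.4 Measuring the bias on held-out rounds

Against an oblivious adversary, the learner can find out which actions need a finer model. The tool is the classical estimator of a squared norm (Bickel and Ritov, 1988), whose error scales with the square root of the dimension.

**Lemma 9.** *Let $y_1,\dots,y_n$ be independent random elements of a Hilbert space. Suppose $\mathbb E\langle h,y_t\rangle^2\le V\|h\|^2$ for all $h$, and $\mathbb E\|y_t\|^2\le VD$ with $D\ge1$. Let $U=\sum_{s\ne t}\langle y_s,y_t\rangle$ and $r=\|\sum_t\mathbb Ey_t\|$. Then*
$$\mathbb E\big(\sqrt{U_+}-r\big)^2\le CnV\sqrt D .$$

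Fix a deterministic loss sequence in $\mathcal L(\kappa,S)$ and assume $T\ge K^{7c+9}$. With $W=S^2/K$, set
$$m=(WT/K)^{1/(c+1)},\quad\lambda=m^{-c},\quad\eta=\frac1{\sqrt{KmT}},\quad\varepsilon^2=LW\lambda=\frac{LKm}T,\quad\tau=\sqrt{LmT}.$$
Note that $m\ge K^7$. Split the rounds into $K$ consecutive blocks of length at most $2T/K$, and run Algorithm 1 with $q_t=1/2$. Throughout block $j$, use
$$\lambda_{t,a}=\frac{\lambda}{\min\{K,\,1+u_{j,a}^2\}},\qquad u_{j,a}=\sum_{i<j}\widehat r_{i,a}.$$
The numbers $\widehat r_{j,a}$ are computed at the end of block $j$ from the set $H_j$ of its rounds with $\zeta_t=0$:
$$y_{t,a}=\big(z^{\lambda/K}_{t,a}-z^{\lambda_{t,a}}_{t,a}\big)\mathbb 1_{G_{t,a}},\qquad\widehat r_{j,a}=\frac1\tau\Big(\sum_{s\ne t\in H_j}\int y_{s,a}\,y_{t,a}\Big)_+^{1/2}.$$
They estimate
$$r_{j,a}=\frac1\tau\Big\|\sum_{t\in H_j}\bar y_{t,a}\Big\|_2,\qquad\text{where }\ \bar y_{t,a}=\mathbb E_ty_{t,a}=\big(e_{t,a}-e^{\lambda/K}_{t,a}\big)\mathbb 1_{G_{t,a}}.$$

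**Lemma 10.** *We have $\mathbb E\sum_a\big(\sum_jr_{j,a}\big)^2\le CK$ and $\mathbb E\sum_a\max_ju_{j,a}^2\le CK$.*

*Proof.* Generate each $A_t$ from $p_t(\cdot|X_t)$ using a fresh random seed. Condition on the history before block $j$, on the coins of that block, and on the contexts and seeds of its rounds with $\zeta_t=1$. Because the losses are fixed, this determines every policy $p_t$ in the block. The pairs $(X_t,A_t)$ with $t\in H_j$ are then independent, with $X_t\sim\mathcal D$ and $A_t\sim p_t(\cdot|X_t)$. This is the only step that uses obliviousness.

By Lemma 7, and since $p_t(a|\cdot)\ge1/(2K^2)$ on $G_{t,a}$, Lemma 9 applies in $L_2(\mathcal D)$ with $V=8K^2$ and $D=CLKm$. It gives
$$\mathbb E(\widehat r_{j,a}-r_{j,a})^2\le\frac{CKT\sqrt{LKm}}{LmT}\le\frac C{K^2}.$$
Hence the total error $E_a=\sum_j|\widehat r_{j,a}-r_{j,a}|$ satisfies $\mathbb E E_a^2\le C$.

Let $t$ lie in block $j$. If $1+u_{j,a}^2\ge K$, then $\bar y_{t,a}=0$. Otherwise Lemma 7 gives $\|\bar y_{t,a}\|_2\le2\sqrt{L\lambda/(1+u_{j,a}^2)}\,\|w_{t,a}\|$. Using $\sqrt{L\lambda}/\tau=K/(ST)$ and (2), we obtain
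$$\sum_ar_{j,a}\sqrt{1+u_{j,a}^2}\le8,\qquad\text{and so}\qquad\sum_a\big(2u_{j,a}r_{j,a}+r_{j,a}^2\big)\le80 .$$
Put $s_a=\sum_jr_{j,a}$. Since $\sum_{i<j}r_{i,a}\le u_{j,a}+E_a$, expanding the square gives
$$s_a^2\le\sum_j\big(2u_{j,a}r_{j,a}+r_{j,a}^2\big)+2E_as_a .$$
Using $2E_as_a\le s_a^2/2+2E_a^2$, we get $\sum_as_a^2\le160K+4\sum_aE_a^2$. This proves the first claim. The second follows from $u_{j,a}\le s_a+E_a$. $\square$

### 4.5 The proof of Theorem 2

*Adaptive adversaries.* For the upper bound, use (6) with $q_t=1$, $m=(ST/K)^{1/(c+1)}$ and $\beta=L\sqrt{Km/T}$. For the lower bound, note that $B=\mathcal R(S)$ lies in $[\sqrt{KT},T]$ and satisfies $\Phi_{c,S}(B)=B$. Either $R^{\rm ad}\ge R^0>B$, or Theorem 1(a) gives $R^{\rm ad}\ge B/C$.

*The stochastic lower bound.* Apply Lemma 6 with the least $d$-th power $m\ge320(S^2T/K^2)^{1/(c+1)}$. Its hypotheses hold, and $\Delta T\ge\mathcal R(S^2/K)/C$.

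*The oblivious upper bound.* Lemma 8 applies to the algorithm of Section 4.4, because $\lambda S\le K\varepsilon^2$. Since $c\ge1$, we have $\lambda_{t,a}^{-1/c}\le m(1+u_{j,a}^2)$ in block $j$. By Lemma 10, the first three terms of Lemma 8 are at most $CL\sqrt{KmT}$.

It remains to bound the last term. On $G_{t,a}$, using $T\lambda\ge m\ge K^7$ and $\varepsilon\le1$,
$$\eta b_t\le\frac{8K^5\eta^2}\lambda+2K\varepsilon\eta\le\frac{8K^4}{m^2}+1\le2 .$$
So $G'_{t,a}=G_{t,a}$, and we may decompose
$$e_{t,a}\mathbb 1_{G'_{t,a}}=e^{\lambda/K}_{t,a}\mathbb 1_{G_{t,a}}+(2\zeta_t-1)\bar y_{t,a}+2(1-\zeta_t)\bar y_{t,a}.$$
Sum over $t$, and measure each of the three parts in the norm $(\sum_a\|\cdot\|_2^2)^{1/2}$.

- The first is at most $T\sqrt{2LS\lambda/K}\le\sqrt2\,\varepsilon T$, by Lemma 7 and (2).
- The second is a sum of martingale differences. Its mean square is $\mathbb E\sum_{t,a}\|\bar y_{t,a}\|_2^2\le8TLS\lambda\le8TK\varepsilon^2\le8\varepsilon^2T^2$.
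- The third is at most $2\tau\big(\sum_a(\sum_jr_{j,a})^2\big)^{1/2}$. By Lemma 10, its expectation is at most $C\tau\sqrt K=C\varepsilon T$.

The regret is therefore at most $CL\sqrt{KmT}=CL\,\mathcal R(S^2/K)$. $\square$

## 5 Discussion

Consider first the model of Neu et al. (2024), where $S=K$, and keep $K$ fixed. By Theorem 1, on any finite family of Matérn kernels the best attainable profiles of regret exponents are
$$c\longmapsto\max\Big\{\alpha,\ 1-\frac{\alpha c}{c+2}\Big\},\qquad\alpha\ge\tfrac12,$$
where $\alpha$ is the exponent on context-free instances. Any algorithm with their guarantee $\widetilde O(T^{(c+1)/(2c)})$ must have
$$\alpha\ge\frac12+\frac{c-2}{2c^2}.$$
Context-free losses lie in the RKHS of the constant kernel, which has exponential eigendecay. So for $c>2$, no algorithm attains both halves of their main theorem without being told which one applies.

For a single $c$, the best choice is $\alpha=(c+2)/(2c+2)$. This is below the exponent that Neu et al. conjectured to be optimal. It is the familiar exponent of stochastic nonparametric bandits (Rigollet and Zeevi, 2010), and we do not regard it as the new point. What Theorem 1 adds is that an algorithm attaining it must suffer regret of the same order on a context-free stochastic bandit.

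The gap in Theorem 2 is largest when no eigendecay is assumed. The upper bounds hold with $c=1$ for every bounded kernel. The lower bounds also hold with $c=1$ if we take $\chi_i\equiv1$ on $Q_i$ and let $\kappa(x,x')$ indicate that $x$ and $x'$ share a cube. Indeed, Lemma 3 is then immediate, and their proofs use nothing else about the kernel. So for $S=1$ and $T\ge K^{16}$, in the worst case over bounded kernels and up to a factor $\ln K$, the minimax regret is $T^{3/4}$ against oblivious adversaries and $K^{1/4}T^{3/4}$ against adaptive ones. The dependence on the number of actions changes from at most logarithmic to polynomial.

Our results have limits. The upper bounds use knowledge of $\mathcal D$, and we make no claim about running time. We have not optimized the condition $T\ge K^{7c+9}$, and Theorem 2 says nothing about shorter horizons. Finally, Theorem 1 does not address the trade-off against oblivious adversaries.

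## Appendix A. Omitted proofs

### A.1 Proof of Lemma 3

Let $s=cd/2$ and $r=\lceil s\rceil$. The functions $\cos(\omega+\delta\chi)-\cos\omega$ vanish outside the support of $\chi$. Their derivatives up to order $r$ are bounded uniformly over $\omega,\delta\in[0,2\pi)$.

The function $f=\ell_t(\cdot,a)-\theta_{t,a}$ is $-\Delta$ times a sum of $n_a$ such functions, rescaled to disjoint cubes of side $1/k$. Extending it by zero to $\mathbb R^d$, we get
$$\|f\|_{H^0}^2\le C\Delta^2n_a/m,\qquad\|f\|_{H^r}^2\le C\Delta^2k^{2r}n_a/m .$$
Hölder's inequality on the Fourier side gives $\|f\|_{H^s}\le\|f\|_{H^0}^{1-s/r}\|f\|_{H^r}^{s/r}$. Hence
$$\|f\|_{H^s}^2\le C\Delta^2k^{2s}n_a/m=C\Delta^2n_am^{c-1}.$$
The Sobolev bound of Section 2.2 completes the proof. $\square$

### A.2 Proof of Lemma 7

Write $\Lambda_i=(\Sigma_i+\lambda)^{-1}$, and recall that $K^2\le2^L\le2K^2$.

*Part 1.* For $x\in\mathcal X_i$, we have $\mathbb E_tz(x)=\langle\phi(x),\Lambda_i\Sigma_iw\rangle=\ell(x)-e(x)$. Since $|\ell|\le1$,
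$$\mathbb E_tz(x)^2\le2^i\langle\phi(x),\Lambda_i\Sigma_i\Lambda_i\phi(x)\rangle\le k(x,x)\le2^L\|\phi(x)\|^2/\lambda .$$

*Part 2.* The integral equals $\sum_i\operatorname{tr}\Sigma_i\Lambda_i$, and $\Sigma_i\preceq\int\phi\otimes\phi$ because $2^ip\le1$ on $\mathcal X_i$. The operator $\int\phi\otimes\phi$ has the same nonzero eigenvalues as the integral operator of $K^2+\kappa$, which is a rank-one perturbation of that of $\kappa$. By interlacing and Assumption 1, each trace is at most $1+g\lambda^{-1/c}$.

*Part 3.* We have
$$\int_{\mathcal X_i}2^ipe^2=\lambda^2\langle w,\Lambda_i\Sigma_i\Lambda_iw\rangle\le\lambda\|w\|^2/4 .$$
The first two bounds follow because $2^ip>1/2$ on $\mathcal X_i$ for $i<L$, and $2^L\ge K^2$. For the third, the vector $w_0=(1/K,0)$ satisfies $\langle w_0,\phi\rangle\equiv1$. So
$$\Big|\int_{\mathcal X_i}pe\Big|=2^{-i}\lambda\,|\langle w_0,\Sigma_i\Lambda_iw\rangle|\le2^{-i}\lambda\|w\|/K,$$
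and we sum over $i$.

*Part 4.* For $i<L$, let $v_i=\int_{\mathcal X_i}h\phi$ and $u_i=\Lambda_iv_i$. If $X_t\in\mathcal X_i$, then
$$\int_Ghz=2^i\langle u_i,\phi(X_t)\rangle\,\ell(X_t)\mathbb 1_{\{A_t=a\}},$$
and the integral vanishes if $X_t\in\mathcal X_L$. Its second moment is thus at most $\sum_{i<L}2^i\langle u_i,\Sigma_iu_i\rangle$. By Cauchy–Schwarz and $2^ip>1/2$,
$$\langle u_i,\Sigma_iu_i\rangle\le\langle u_i,v_i\rangle\le\|h\mathbb 1_{\mathcal X_i}\|_2\sqrt{2\langle u_i,\Sigma_iu_i\rangle}.$$
Hence $\langle u_i,\Sigma_iu_i\rangle\le2\|h\mathbb 1_{\mathcal X_i}\|_2^2$, and the sum is at most $2^L\|h\|_2^2$. $\square$

### A.3 Proof of Lemma 9

Let $\bar y_t=\mathbb Ey_t$, $\bar y=\sum_t\bar y_t$ and $\tilde y_t=y_t-\bar y_t$. The first hypothesis gives $\|\bar y_t\|^2\le V$. We have
$$U-r^2=-\sum_t\|\bar y_t\|^2+2\sum_t\langle\bar y-\bar y_t,\tilde y_t\rangle+\sum_{s\ne t}\langle\tilde y_s,\tilde y_t\rangle .$$
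The first sum is at most $nV$. The second has mean square at most $2nV(r^2+V)$. In the third, the terms for distinct unordered pairs are uncorrelated, and each has mean square at most $V^2D$. With $v=nV\sqrt D$, it follows that
$$\mathbb E(U-r^2)^2\le C(v^2+vr^2).$$
If $r^2\le v$, use $(\sqrt{U_+}-r)^2\le|U-r^2|$. Otherwise, use $(\sqrt{U_+}-r)^2\le(U-r^2)^2/r^2$. In both cases the expectation is at most $Cv$. $\square$
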